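# On the Price of Short Partial Assignments in CNF Conversion for SAT Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

An AllSAT solver working on a CNF encoding typically outputs a partial assignment only if, together with one assignment to the label atoms, it satisfies every clause. Masina, Spallitta and Sebastiani showed that under this criterion the Tseitin encoding loses satisfying partial assignments of the input formula, whereas conversion to NNF followed by the Plaisted–Greenbaum encoding (NNF+PG) keeps them all. We call an encoding with this property *faithful*. NNF+PG uses linearly many labels and changes the model count. We ask whether any encoding can avoid either cost.

We prove two lower bounds and give a construction. (i) For a DNF with $n$ terms of $K$ atoms, every count-preserving encoding needs at least $K^{n/3}$ clauses and enumerated assignments in total, and this is tight up to a factor $O(n)$. (ii) There are monotone DAG formulas of size $O(n)$ on which every faithful encoding with at most $4^n$ clauses has at least $n$ labels and extends some model in at least $2^n$ ways. (iii) Every formula has a faithful encoding of linear size that multiplies the model count by a known power of two. Result (ii) also yields a $2^{\Omega(n)}$ lower bound on monotone OR–AND–OR circuits for a function with linear-size monotone circuits.

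## 1 Introduction

To enumerate the models of a non-CNF formula, one usually converts it into CNF with fresh label atoms and projects the enumeration onto the original atoms. The output consists of partial assignments, and the encoding determines which of them are available. Masina, Spallitta and Sebastiani [10] observed that the encodings of Tseitin [18] and of Plaisted and Greenbaum [13] can make short ones unavailable. Their main theorem states that NNF+PG is faithful: every partial assignment satisfying the formula remains available.

They also point out two costs. NNF+PG introduces up to twice as many labels as the other encodings. Moreover, it does not preserve the model count, so that a counter has to project the labels away. Their analysis concerns three specific encodings, and leaves open whether these costs come from NNF+PG or from faithfulness itself.

**Contributions.** Our lower bounds hold for arbitrary encodings. Labels need not stand for sub-formulas, clauses may have any width, and the encoding may take any amount of time to compute.

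First, the weakness of the Tseitin encoding is shared by every count-preserving encoding of moderate size. On a disjunction of $n$ terms with $K$ atoms each, the number of clauses plus the number of enumerated assignments is at least $K^{n/3}$ (Theorem 1). With NNF+PG, $n$ non-disjoint assignments suffice.

Second, and this is our main result, the number of labels of NNF+PG is optimal in the worst case up to a constant factor, even when exponentially many clauses are allowed. We construct DAG formulas of size $O(n)$ with no faithful encoding that has fewer than $n$ labels and at most $4^n$ clauses. Such encodings are in fact far from faithful: the smallest non-disjoint enumeration can be forced to exceed any fixed power of the one allowed by NNF+PG. The same holds with any number of labels, as long as every model has fewer than $2^n$ extensions to the labels (Theorem 2 and Corollary 1).

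Third, faithfulness is compatible with counting without projection. We give a faithful linear-size encoding in which every model has exactly $2^g$ extensions, where $g$ is the number of gates of the formula written as an And-Inverter Graph (Theorem 3). By the second result, a factor exponential in the size of the formula is unavoidable in the worst case.

**Previous works.** The closest earlier bound on labels that we know is due to Emdin, Kulikov, Mihajlin and Slezkin [3]: encoding the parity of $n$ atoms with $s$ labels takes $\Omega(2^{n/(s+1)}/n)$ clauses. It does not need faithfulness. However, it gives $\Omega(n/\log n)$ labels at polynomial size and only a constant number at size $2^{\Omega(n)}$, and for parity this is essentially tight. For faithful encodings we obtain $\Omega(n)$ in both regimes. Our proof uses the grates of Schnitger [15] and a recent Sauer-type lemma of Hanneke, Meng, Moran and Shaeiri [5].

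**Organization.** §2 fixes the definitions and the two tools. §3 and §4 prove the lower bounds, and §5 presents the new encoding. §6 discusses the scope of the results, §7 reviews related work, and §8 lists open questions.

## 2 Background

### 2.1 Formulas, encodings and enumeration

**Notation.** We follow the conventions of [10]. Formulas are single-rooted DAGs, and their size is the number of nodes and arcs. Clauses and assignments are sets of literals. We write $|\psi|$ for the number of clauses of a CNF $\psi$, and $[q]$ for $\{1,\dots,q\}$.

**Partial assignments.** A partial assignment $\mu$ *satisfies* $\varphi$ if substituting its values and propagating constants gives the residual $\varphi|_\mu=\top$. A *model* is a total satisfying assignment.

A formula is *monotone* if it is built from atoms by $\wedge$ and $\vee$. In this case $\mu$ satisfies it iff setting the unassigned atoms to false gives a model. Hence its minimal satisfying partial assignments are the inclusion-minimal sets of true atoms of its models.

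**Encodings.** An *encoding* of $\varphi(\mathbf A)$ is a CNF $\psi(\mathbf A\cup\mathbf B)$ with $\varphi\equiv\exists\mathbf B.\psi$. The Boolean atoms in $\mathbf B$ are its *labels*. A *witness* of an assignment $\mu$ on $\mathbf A$ is a total assignment $\eta$ on $\mathbf B$ such that every clause of $\psi$ contains a literal of $\mu\cup\eta$.

The encoding is *faithful* if every partial assignment satisfying $\varphi$ has a witness. In these terms, [10] shows that NNF+PG is faithful and has linear size.

The *multiplicity* of an encoding is the largest number of witnesses of a total assignment on $\mathbf A$. Every model has a witness and no other total assignment does. Therefore $\psi$ and $\varphi$ have equally many models iff the multiplicity is at most 1, and then we call $\psi$ *count-preserving*. An encoding with $s$ labels has multiplicity at most $2^s$.

A witness of $\mu$ is also a witness of every extension of $\mu$, which gives the following.

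**Fact 1.** *In an encoding of multiplicity $r$, partial assignments with a common total extension have at most $r$ witnesses altogether.*

**Covers.** A *cover* of $\psi$ is a set $\mathcal T$ of partial assignments on $\mathbf A$, each having a witness, such that every model of $\varphi$ extends one of them. Covers are the sets $\mathcal{TA}(\exists\mathbf B.\psi)$ of [10]. A lower bound on all covers thus applies to disjoint and non-disjoint enumeration, whatever the search strategy. The minimal partial assignments satisfying $\varphi$ form a cover of every faithful encoding.

### 2.2 Two combinatorial tools

The first tool is a consequence of Schnitger's construction of linear-size grates [15]. We state his theorem and derive this form in Appendix A.1.

**Lemma 1.** *There are constants $\alpha\in(0,1)$ and $\Delta$, and for infinitely many $n$ a DAG $G$ on a set $V$ of $n$ vertices with in-degree at most $\Delta$, with the following property. Every $I\subseteq V$ with $|I|\ge(1-\alpha)n$ contains a vertex that is reachable from at least $\alpha n$ vertices by paths inside $I$.*

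A nonempty set $Y\subseteq[q]^I$ is a *pseudo-cube* if, for every $y\in Y$ and $u\in I$, some element of $Y$ differs from $y$ exactly in coordinate $u$. We write $X|_I$ for the projection of $X$ onto the coordinates in $I$. The second tool is the case $\ell=1$ of the main theorem of [5]. Appendix A.2 recalls the proof.

**Lemma 2.** *Let $|V|=n$ and $X\subseteq[q]^V$. If $|X|>\sum_{i=0}^d\binom ni(q-1)^i$, then $X|_I$ contains a pseudo-cube for some $I\subseteq V$ with $|I|>d$.*

## 3 The impact of preserving the model count

### 3.1 From small encodings to narrow ones

For a formula $\chi$ on atoms $Z_1,\dots,Z_M$ and an integer $K\ge2$, let $\chi^{[K]}$ be obtained by replacing each $Z_i$ with a conjunction $A_{i,1}\wedge\dots\wedge A_{i,K}$ of fresh atoms, called a *block*.

An encoding of $\chi$ and a cover of it are *$w$-narrow* if every clause has fewer than $w$ positive $Z$-literals and every member of the cover has fewer than $w$ negative literals. A single random restriction achieves both conditions.

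**Lemma 3.** *Let $w>0$, let $\psi$ be an encoding of $\chi^{[K]}$ of multiplicity $r$, and let $\mathcal T$ be a cover with $|\psi|+|\mathcal T|<K^w$. Then $\chi$ has an encoding of multiplicity at most $r$ and a cover that are $w$-narrow.*

*Proof.* Choose one atom from each block, uniformly and independently, and let $\sigma$ set all other $A$-atoms to true.

A clause with at least $w$ positive $A$-literals is satisfied by $\sigma$ unless all these literals are on chosen atoms, which has probability at most $K^{-w}$. Likewise, a member of $\mathcal T$ with at least $w$ negative literals is consistent with $\sigma$ with probability at most $K^{-w}$. By the union bound, some $\sigma$ satisfies all such clauses and contradicts all such members.

Fix this $\sigma$, and rename the chosen atom of block $i$ as $Z_i$. Obtain $\psi'$ from $\psi$ by deleting the clauses satisfied by $\sigma$ and the literals falsified by it, keeping the same set of labels. The witnesses of a total assignment $\zeta$ in $\psi'$ are those of $\zeta\cup\sigma$ in $\psi$. Hence $\psi'$ encodes $\chi$ with multiplicity at most $r$.

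Let $\mathcal T'=\{\mu\setminus\sigma:\mu\in\mathcal T\text{ is consistent with }\sigma\}$. Every model of $\chi$ extends a member of $\mathcal T'$. If $\eta$ is a witness of such a $\mu$, then each clause not satisfied by $\sigma$ contains a literal of $(\mu\setminus\sigma)\cup\eta$, and this literal survives in $\psi'$. Thus $\mathcal T'$ is a cover of $\psi'$. The two are $w$-narrow by the choice of $\sigma$. ∎

### 3.2 A tight bound for a DNF

Let $\delta_{n,K}=\bigvee_{i=1}^n\bigwedge_{j=1}^KA_{i,j}$. Its $n$ terms form a cover of any faithful encoding.

**Theorem 1.** *Let $n\ge1$ and $K\ge2$. For every count-preserving encoding $\psi$ of $\delta_{n,K}$ and every cover $\mathcal T$ of $\psi$,*
$$|\psi|+|\mathcal T|\ \ge\ K^{n/3}.$$

*Proof.* Suppose not, and let $w=n/3$. By Lemma 3, $Z_1\vee\dots\vee Z_n$ has a count-preserving encoding and a cover that are $w$-narrow.

For each $i$, choose a member $\mu_i$ of the cover that is extended by the model in which only $Z_i$ is true, and let $\eta_i$ be a witness of it. The all-false assignment has no witness, so $Z_i\in\mu_i$. Hence
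$$\mu_i=\{Z_i\}\cup\{\neg Z_j:j\in N_i\},\qquad |N_i|<w.$$

The all-false assignment together with $\eta_i$ falsifies some clause $C$. This clause has no negative $Z$-literal and no literal of $\eta_i$. If $\eta_j=\eta_i$, then $C$ contains a literal of $\mu_j$, which can only be $Z_j$. So fewer than $w$ indices $j$ have $\eta_j=\eta_i$. It follows that more than $n(n-w)/2$ unordered pairs $\{i,j\}$ have $\eta_i\ne\eta_j$.

For such a pair, Fact 1 shows that $\mu_i$ and $\mu_j$ are inconsistent, that is, $j\in N_i$ or $i\in N_j$. Therefore
$$n(n-w)/2<\sum_i|N_i|<nw.$$
This gives $n<3w$, a contradiction. ∎

The exponent $n/3$ cannot be improved.

**Example 1.** Let $3$ divide $n$, and write $\delta_{n,K}=F_1\vee F_2\vee F_3$, where each $F_i$ has $n/3$ terms. The models are partitioned into the four cases
$$F_1\wedge\neg F_2,\qquad F_2\wedge\neg F_3,\qquad F_3\wedge\neg F_1,\qquad F_1\wedge F_2\wedge F_3.$$
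Without labels, $F_i$ has a CNF with $K^{n/3}$ clauses and $\neg F_i$ has one with $n/3$ clauses. Letting two labels select the case, we obtain a count-preserving encoding with $6K^{n/3}+n$ clauses.

The first case is covered by choosing a term of $F_1$ and one false atom in each term of $F_2$, and similarly for the next two. The last is covered by choosing one term from each $F_i$. This cover has $nK^{n/3}+(n/3)^3$ members, so Theorem 1 is tight up to a factor $O(n)$. ⋄

## 4 The impact of using few labels

Theorem 1 concerns multiplicity 1, and its formula is easy once slightly more is allowed: $\lceil\log_2n\rceil$ labels can select a term faithfully. We now construct formulas on which even exponential multiplicity, below a threshold, does not help.

### 4.1 The hard formulas

Take $\alpha,\Delta,G,V,n$ from Lemma 1, and let $P(v)$ be the set of in-neighbours of $v$. Fix an integer $q$ and constants $c,\gamma$ with
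$$q^\alpha\ge8,\qquad c=q^{\Delta+1},\qquad 0<\gamma\le\alpha,\qquad (ec/\gamma)^\gamma\le2.$$
The last condition holds for all sufficiently small $\gamma$.

A *rule at $v$* is a pair $(v,t)$ with $t:P(v)\cup\{v\}\to[q]$. It reads: if every $u\in P(v)$ can take colour $t(u)$, then $v$ can take colour $t(v)$. Let $R$ be the set of all rules, so that $n\le|R|\le cn$. Each rule $\rho$ has an atom $Z_\rho$ saying that it is enabled. In topological order, define
$$\chi_{v,a}=\bigvee_{(v,t)\in R:\ t(v)=a}\Big(Z_{(v,t)}\wedge\bigwedge_{u\in P(v)}\chi_{u,t(u)}\Big),
\qquad
\chi=\bigwedge_{v\in V}\ \bigvee_{a\in[q]}\chi_{v,a}.$$
The sub-formulas $\chi_{v,a}$ are shared, so $\chi$ is a monotone formula of size $O(n)$. It is a variant of the generation function of Raz and McKenzie [14], with a constant number of colours.

For $S\subseteq R$, let $\mathbf 1_S$ be the total assignment that enables exactly the rules in $S$. A colouring $x\in[q]^V$ selects one rule at each vertex:
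$$R_x=\{(v,x|_{P(v)\cup\{v\}}):v\in V\}.$$
By induction, $\mathbf 1_{R_x}$ satisfies every $\chi_{v,x(v)}$, so it is a model of $\chi$.

### 4.2 The lower bound

If the multiplicity is small, then many colourings must share one witness. We show that, under this witness, rejecting a certain non-model requires a wide clause.

**Lemma 4.** *If an encoding of $\chi$ and a cover of it are $\gamma n$-narrow, then the encoding has multiplicity at least $2^n$.*

*Proof.* Suppose that the multiplicity is less than $2^n$.

*(a) Many colourings share a witness.* For each colouring $x$, choose a member $\mu_x\subseteq\mathbf 1_{R_x}$ of the cover and a witness $\eta_x$ of it. Let $W_x=\{\rho:\neg Z_\rho\in\mu_x\}$. Since $|W_x|<\gamma n$, the number of possible sets $W_x$ is at most
$$\sum_{i\le\gamma n}\binom{cn}{i}\le(ec/\gamma)^{\gamma n}\le2^n.$$
All the $\mu_x$ with $W_x=W$ have the common extension $\mathbf 1_{R\setminus W}$. By Fact 1, they have fewer than $2^n$ witnesses altogether. Thus the pair $(W_x,\eta_x)$ takes fewer than $4^n$ values, and one value $(W,\eta)$ is shared by a set $X$ of more than $q^n/4^n$ colourings.

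*(b) Some of these colourings differ along paths.* Let $d=\lceil(1-\alpha)n\rceil-1$. Then
$$\sum_{i=0}^d\binom ni(q-1)^i\le2^nq^{(1-\alpha)n}\le q^n/4^n<|X|.$$
Lemma 2 gives a set $I$ with $|I|\ge(1-\alpha)n$ and a pseudo-cube $Y\subseteq X|_I$. By Lemma 1, there is $s\in I$ such that the set $U$ of vertices that reach $s$ inside $I$, including $s$ itself, has size at least $\alpha n$.

For $u\in U\setminus\{s\}$, let $p(u)\in U$ be the next vertex on a shortest path from $u$ to $s$ inside $I$. For $u\in U$, let $\Pi(u)$ be the path $u,p(u),p(p(u)),\dots,s$.

Choose any $y^s\in Y$. Then, in order of increasing distance to $s$, choose $y^u\in Y$ that differs from $y^{p(u)}$ exactly in coordinate $u$. The vertices of a path are distinct, so $y^u$ differs from $y^s$ exactly on $\Pi(u)\setminus\{s\}$. For each $u\in U$, fix $x^u\in X$ with $x^u|_I=y^u$.

*(c) A non-model.* Call a pair $(v,a)$ *bad* if $v=s$, or if $v\in I$ and $a\ne y^s(v)$. No pair with $v\notin I$ is bad. Hence, whatever colours $x^u$ has outside $I$,
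$$(v,x^u(v))\text{ is bad}\iff v\in\Pi(u).\tag{1}$$

Let $Q$ be the set of rules $(v,t)$ such that $(v,t(v))$ is bad but no pair $(v',t(v'))$ with $v'\in P(v)$ is bad. Put $\zeta=\mathbf 1_{R\setminus(Q\cup W)}$.

We claim that $\zeta$ falsifies $\chi_{v,a}$ for every bad pair $(v,a)$. Use induction in topological order. Each disjunct of $\chi_{v,a}$ either has its rule in $Q$, and then its atom is false, or contains some $\chi_{v',t(v')}$ with a bad pair, which is false by induction.

In particular, $\zeta$ falsifies every $\chi_{s,a}$, and hence $\chi$. So $\zeta\cup\eta$ falsifies some clause $C$ of the encoding.

*(d) The clause $C$ is wide.* Let $u\in U$. Since $\eta$ is a witness of $\mu_{x^u}$, the clause $C$ contains a literal of $\mu_{x^u}\cup\eta$, and this literal is false under $\zeta\cup\eta$. It is therefore not in $\eta$. It is not a negative literal of $\mu_{x^u}$ either, because $\zeta$ disables all of $W$. So it is an atom $Z_\rho$ with $\rho\in R_{x^u}\setminus W$. As $\zeta$ disables $\rho$, we have $\rho\in Q$.

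Let $\rho$ be a rule at $v$. By (1) and the definition of $Q$, the vertex $v$ lies on $\Pi(u)$ and none of its in-neighbours does. This forces $v=u$.

Thus, for every $u\in U$, the clause $C$ contains the atom of a rule at $u$. It has at least $\alpha n\ge\gamma n$ positive $Z$-literals, which contradicts narrowness. ∎

**Theorem 2.** *There are constants $c,\gamma>0$ such that, for infinitely many $n$ and every $K\ge2$, there is a monotone formula $\varphi_{n,K}$ of size $\Theta(Kn)$ with the following properties.*

1. *Every faithful encoding, and in particular NNF+PG, has a cover with at most $2^{cn}$ members.*
2. *If an encoding $\psi$ has multiplicity less than $2^n$, and in particular if it has fewer than $n$ labels, then every cover $\mathcal T$ of it satisfies*
$$|\psi|+|\mathcal T|\ \ge\ K^{\gamma n}.$$

*Proof.* Let $\varphi_{n,K}=\chi^{[K]}$. Each of its minimal satisfying partial assignments is a union of whole blocks, so there are at most $2^{|R|}\le2^{cn}$ of them. This proves the first property. The second follows from Lemma 3 with $w=\gamma n$ and Lemma 4. ∎

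The first bound does not depend on $K$, whereas the second grows with it.

**Corollary 1.** *For every fixed $k\ge1$ and infinitely many $n$, there is a monotone formula $\varphi_n$ of size $\Theta(n)$ such that NNF+PG has a cover of size at most $N=2^{cn}$, whereas every encoding with at most $4^n$ clauses and multiplicity less than $2^n$ has only covers larger than $N^k$.*

*In particular, every faithful encoding of $\varphi_n$ with at most $4^n$ clauses has multiplicity at least $2^n$, and hence at least $n$ labels.*

*Proof.* Fix a constant $K$ with $K^\gamma\ge2^{ck+3}$, and let $\varphi_n=\varphi_{n,K}$. Then $K^{\gamma n}\ge8^nN^k>4^n+N^k$, and Theorem 2 applies. A faithful encoding has a cover of size at most $N\le N^k$, which gives the last claim. ∎

The result has a consequence that does not mention enumeration.

**Corollary 2.** *For infinitely many $n$, some function of $\Theta(n)$ variables has a monotone circuit of size $O(n)$, while every monotone OR–AND–OR circuit for it has more than $2^{n-1}$ gates.*

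*Proof.* Take $\varphi_n$ with $k=1$. A circuit with at most $2^{n-1}$ gates expresses $\varphi_n$ as a disjunction of at most $2^{n-1}$ monotone CNFs, each with at most $2^{n-1}$ clauses. Map the assignments to $n-1$ labels onto these CNFs. For each such assignment, include the clauses of its CNF, each extended by the negation of that assignment. This is an encoding with fewer than $4^n$ clauses.

If $\mu$ satisfies $\varphi_n$, then its extension by false values satisfies one of the CNFs. That CNF is monotone, so each of its clauses contains a literal of $\mu$. The encoding is therefore faithful, which contradicts Corollary 1. ∎

## 5 Recovering the model count via lazy evaluation

We have seen that a small faithful encoding may have to give some model exponentially many witnesses. This is harmless for counting if all models have the same number of them. To achieve this, we encode an evaluation that skips the second input of a conjunction when the first is false, and let a free label at each gate decide which input comes first.

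After propagating constants, write $\varphi$ as an And-Inverter Graph (we leave aside the trivial formulas $\top$ and $\bot$). Its nodes are atoms and $g$ binary $\wedge$-gates. Each gate has inputs $0$ and $1$, each a possibly negated node, and the output is the possibly negated root $o$. The usual rewriting, with $\leftrightarrow$ expanded into two implications, increases the size by a constant factor. It preserves the three-valued truth table of each connective, and hence the satisfying partial assignments.

Each node $w$ gets labels $D_w$ ("$w$ is evaluated") and $T_w$ ("$w$ is evaluated and true"). Each gate $v$ gets labels $E_{v,0},E_{v,1}$ ("this input is read") and a *selector* $S_v$. Write $S_{v,1}=S_v$ and $S_{v,0}=\neg S_v$. Let $\ell_{v,i}$ be $T_w$ if input $i$ of $v$ is $w$, and $\neg T_w$ if it is $\neg w$. Define $\ell_{\rm out}$ from the output in the same way.

The encoding $\mathsf{CNF_{Lazy}}(\varphi)$ consists of the unit clauses $D_o$ and $\ell_{\rm out}$ and the standard clauses for
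$$\begin{aligned}
T_A&\leftrightarrow(D_A\wedge A)&&\text{for each atom }A,&&(2)\\
T_v&\leftrightarrow(D_v\wedge\ell_{v,0}\wedge\ell_{v,1})&&\text{for each gate }v,&&(3)\\
E_{v,i}&\leftrightarrow\big(D_v\wedge(S_{v,i}\vee\ell_{v,1-i})\big)&&\text{for each gate }v\text{ and }i\in\{0,1\},&&(4)\\
D_w&\leftrightarrow\textstyle\bigvee\{E_{v,i}:\text{input }i\text{ of }v\text{ is }w\text{ or }\neg w\}&&\text{for each node }w\ne o.&&(5)
\end{aligned}$$

**Theorem 3.** *$\mathsf{CNF_{Lazy}}(\varphi)$ is a faithful encoding of $\varphi$ of linear size, in which every model of $\varphi$ has exactly $2^g$ witnesses. Hence its model count is $2^g$ times that of $\varphi$.*

*Proof.* Constraints (2)–(4) have constant size, and each $E_{v,i}$ occurs in one constraint (5). So the total size is linear.

*(a) Witnesses.* Fix a total assignment on $\mathbf A$ and values for the selectors. Let $\mathrm{val}(w)$ be the value of node $w$, and $\mathrm{val}(v,i)$ the value of input $i$ of gate $v$. We claim that, given (5), constraints (2)–(4) are equivalent to
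$$T_w=D_w\wedge\mathrm{val}(w),\qquad E_{v,i}=D_v\wedge\big(S_{v,i}\vee\mathrm{val}(v,1-i)\big)\qquad\text{for all }w,v,i.\tag{6}$$

At an atom, (2) and (6) coincide. Consider a gate $v$ whose input nodes satisfy (6). By (5), whenever $E_{v,j}$ is true we have $\ell_{v,j}=\mathrm{val}(v,j)$. We compare (3)–(4) with (6) at $v$.

- If $D_v$ is false, both say that $T_v,E_{v,0},E_{v,1}$ are false.
- If $D_v$ is true, let $i$ be the index with $S_{v,i}$ true. Both make $E_{v,i}$ true, so $\ell_{v,i}=\mathrm{val}(v,i)$, and both give $E_{v,1-i}=\mathrm{val}(v,i)$. If this value is false, both make $T_v$ false. Otherwise $\ell_{v,1-i}=\mathrm{val}(v,1-i)$, and both give $T_v=\mathrm{val}(v)$.

The claim follows by induction from the atoms upwards. Now $D_o=\top$, (5) and (6) have exactly one solution, computed from the root downwards. It satisfies $\ell_{\rm out}$ iff the assignment on $\mathbf A$ is a model. Thus a model has one witness for each of the $2^g$ choices of selectors, and a non-model has none.

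*(b) Faithfulness.* Let $\mu$ satisfy $\varphi$. At each gate with residual $\bot$ under $\mu$, select an input with residual $\bot$. Set the other selectors arbitrarily. Extend $\mu$ to a total assignment, and let $\eta$ be its witness with these selectors.

We show from the root downwards that every node $w$ with $D_w$ true has a constant residual under $\mu$. This holds at $o$. If an evaluated gate has residual $\top$, so do both its inputs. If it has residual $\bot$, then by (6) only the selected input is read, and that input has residual $\bot$. By (5), no other node is evaluated.

Consequently, $\eta$ makes $D_A$ and $T_A$ false for every atom $A$ left unassigned by $\mu$. Such an atom occurs only in the clauses $(\neg T_A\vee A)$ and $(T_A\vee\neg D_A\vee\neg A)$, and $\eta$ satisfies both. So $\eta$ is a witness of $\mu$. ∎

**Example 2.** The formula $A_1\vee A_2=\neg(\neg A_1\wedge\neg A_2)$ has one gate. One value of its selector provides witnesses for $\{A_1\}$ and $\{\neg A_1,A_2\}$. The other provides witnesses for $\{A_2\}$ and $\{A_1,\neg A_2\}$. Both minimal assignments are available, and the encoding has $2\cdot3$ models. ⋄

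**Remark 1.** Weighted counts are preserved exactly if both literals of each selector get weight $1/2$ and all other label literals get weight 1.

## 6 Discussion: the scope of the bounds

**Disjoint enumeration.** The lower bounds on covers hold in the disjoint case too, and faithfulness does not depend on disjointness. However, the small covers of NNF+PG with which we compare them are non-disjoint. We do not prove a gap between optimal disjoint covers.

**Other enumerators.** The bounds assume, as in [10], that each output has a single witness. They do not constrain enumerators that test entailment of $\exists\mathbf B.\psi$ [16]. Conversely, faithfulness makes short assignments available but does not guarantee that a solver finds them.

**SMT.** Boolean formulas are SMT formulas, so the lower bounds apply to AllSMT with Boolean labels. Theorem 3 applies to the Boolean abstraction of any SMT formula.

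**Sharing.** Corollary 1 needs DAGs. A binary NNF tree of size $m$ can be cut into $O(m/k)$ pieces of size $O(k)$, for any $k\le m$. Labelling only the roots of the pieces with one-way implications, and expanding each piece by distributivity, gives a faithful encoding with $O(m/k)$ labels and $m2^{O(k)}$ clauses.

## 7 Related work

**CNF encodings for enumeration.** The examples in [10] show the loss of partial assignments for the Tseitin and Plaisted–Greenbaum encodings. Theorem 1 extends the first of these to all count-preserving encodings. Sebastiani [16] compares the criterion used here with entailment. Lagniez and Lonca [9] observe that eliminating defined variables can change the number of partial models exponentially. The partition in Example 1 is a small instance of the interval partitions of Biró et al. [1].

**Lower bounds for encodings.** Krapivin, Przybocki and Subercaseaux [8] study the minimum number of clauses when labels are unrestricted. Emdin et al. [3] spell out the correspondence between encodings and depth-three circuits that we use in Corollary 2. By that correspondence, our label bound without faithfulness would be a $2^{\Omega(n)}$ lower bound for unrestricted depth-three circuits, far beyond the recent $2^{\omega(\sqrt n)}$ bound of [11].

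**Depth reduction and monotone circuits.** Valiant [19] converts circuits of linear size and logarithmic depth into depth-three circuits of size $2^{O(n/\log\log n)}$. The graphs of Schnitger [15] and Klawe [7] show that his method of deleting wires does not extend to arbitrary depth. They do not exclude methods that exploit the functions computed at the gates, such as that of Golovnev, Kulikov and Williams [4]. Corollary 2 excludes every monotone reduction of linear-size circuits to OR–AND–OR circuits of size $2^{o(n)}$.

Pitassi and Robere [12] proved $2^{\Omega(n)}$ lower bounds for monotone tree-like formulas of any depth, for a function in NP. For generation functions with small monotone circuits, the lifting of pebbling formulas by de Rezende et al. [2] gives $2^{n/\mathrm{polylog}\,n}$, again at any depth. Corollary 2 is limited to depth three, but combines a linear exponent with linear circuit size. The plan of Lemma 4, fixing one CNF and finding a non-model that it cannot reject with a narrow clause, follows the top-down method of Håstad, Jukna and Pudlák [6]. Trading size for width by a random restriction, as in Lemma 3, is standard.

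**Don't cares.** Marking the gates that are irrelevant to the output is an established idea in non-clausal solving [17] and in CNF translation [20]. What §5 adds is a free evaluation order, which gives faithfulness and a uniform number of witnesses at the same time.

## 8 Conclusions and future work

For faithful encodings with subexponentially many clauses, the worst-case cost on formulas of size $m$ is $\Theta(m)$ labels and multiplicity $2^{\Theta(m)}$. NNF+PG attains both orders of growth. Exact preservation of the model count is impossible for such encodings in general, while preservation up to a known factor takes only linear size.

Three questions remain. Our constants are not optimized, and they do not decide whether the factor of two between the labels of NNF+PG and those of Tseitin can be removed. We do not know whether the gap of Corollary 1 persists between optimal disjoint covers. Finally, we have not tested $\mathsf{CNF_{Lazy}}$ experimentally, and its effect on model counters and d-DNNF compilers is open.

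## Appendix A. Proofs

### A.1 Proof of Lemma 1

Schnitger's theorem [15] (see also [7]) states the following. There are constants $0<a<1<b$ and, for infinitely many $k$, a DAG with $k$ inputs, $k$ outputs and at most $bk$ vertices and arcs, in which at least $ak^2$ input–output pairs remain joined by a directed path after any set of at most $ak$ vertices is deleted.

Let $\Delta=\lceil2b/a\rceil$ and $\alpha=a/(2b)$. Delete the vertices of in-degree greater than $\Delta$, of which there are at most $ak/2$. Let $G$ be the remaining graph and $n\le bk$ its number of vertices.

Deleting at most $\alpha n\le ak/2$ further vertices leaves at least $ak^2$ connected pairs. So some output is reachable from at least $ak\ge\alpha n$ inputs. In particular $n\ge ak$, so $n$ takes infinitely many values. ∎

### A.2 Proof of Lemma 2

The argument is that of [5]. Suppose that no $X|_I$ with $|I|>d$ contains a pseudo-cube. Let $L_I$ be the space of real functions on $X$ that depend only on the coordinates in $I$. We identify it with the space of functions on $X|_I$.

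Let $|I|>d$. No subset of $X|_I$ is a pseudo-cube, so we can remove its points one at a time, as $y_1,y_2,\dots$, in such a way that for each $j$ there is $u_j\in I$ for which no later point agrees with $y_j$ on $I\setminus\{u_j\}$.

Let $h_j\in L_{I\setminus\{u_j\}}$ be the indicator of agreement with $y_j$ on $I\setminus\{u_j\}$. Then $h_j(y_j)=1$ and $h_j(y_{j'})=0$ for $j'>j$, so the $h_j$ form a basis of $L_I$. Hence $L_I\subseteq\sum_{u\in I}L_{I\setminus\{u\}}$.

Iterating, $L_V=\mathbb R^X$ is spanned by the spaces $L_I$ with $|I|\le d$. Since $[x(u)=q]=1-\sum_{a\ne q}[x(u)=a]$, these spaces are spanned by the products $\prod_{u\in J}[x(u)=a_u]$ with $|J|\le d$ and all $a_u\ne q$. There are $\sum_{i=0}^d\binom ni(q-1)^i$ such products, so $|X|$ is at most this number. ∎

## References

[1] C. Biró, D. M. Howard, M. T. Keller, W. T. Trotter, S. J. Young. Interval partitions and Stanley depth. *J. Combin. Theory Ser. A* 117, 2010.

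[2] S. F. de Rezende, O. Meir, J. Nordström, T. Pitassi, R. Robere, M. Vinyals. Lifting with simple gadgets and applications to circuit and proof complexity. FOCS 2020. arXiv:2001.02144.

[3] G. Emdin, A. S. Kulikov, I. Mihajlin, N. Slezkin. CNF encodings of parity. MFCS 2022. arXiv:2203.01082.

[4] A. Golovnev, A. S. Kulikov, R. R. Williams. Circuit depth reductions. ITCS 2021. arXiv:1811.04828.

[5] S. Hanneke, Q. Meng, S. Moran, A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

[6] J. Håstad, S. Jukna, P. Pudlák. Top-down lower bounds for depth-three circuits. *Computational Complexity* 5, 1995.

[7] M. M. Klawe. Shallow grates. *Theoretical Computer Science* 123, 1994.

[8] A. Krapivin, B. Przybocki, B. Subercaseaux. The CNF encoding complexity of Boolean functions. arXiv:2611.05614, 2026.

[9] J.-M. Lagniez, E. Lonca. Enhancing query efficiency for d-DNNF representations through preprocessing. arXiv:2607.11492, 2026.

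[10] G. Masina, G. Spallitta, R. Sebastiani. On CNF conversion for SAT and SMT enumeration. arXiv:2303.14971.

[11] OpenAI. Beyond the square-root exponent for depth-three Boolean circuits. Preprint, 2026.

[12] T. Pitassi, R. Robere. Strongly exponential lower bounds for monotone computation. STOC 2017.

[13] D. A. Plaisted, S. Greenbaum. A structure-preserving clause form translation. *J. Symbolic Computation* 2, 1986.

[14] R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19, 1999.

[15] G. Schnitger. On depth-reduction and grates. FOCS 1983.

[16] R. Sebastiani. Entailment vs. verification for partial-assignment satisfiability and enumeration. arXiv:2503.01536, 2025.

[17] C. Thiffault, F. Bacchus, T. Walsh. Solving non-clausal formulas with DPLL search. CP 2004.

[18] G. S. Tseitin. On the complexity of derivation in propositional calculus. 1968. Reprinted in *Automation of Reasoning 2*, Springer, 1983.

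[19] L. G. Valiant. Graph-theoretic arguments in low-level complexity. MFCS 1977.

[20] M. N. Velev. Encoding global unobservability for efficient translation to SAT. SAT 2004.
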